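# Passive Learning of Register Automata with a Near-Optimal Number of Registers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite sample $S$ of positive and negative data words shows that the unknown language needs a certain amount of memory. This amount is the least number $\mathsf{reg}(S)$ of registers of a deterministic register automaton (DRA) with equality tests, and any number of states, that is consistent with $S$. We ask how closely a passive learner can approach it. The learner of Balachander, Filiot and Gentilini is register-optimal in the limit, but we show that it can use $\Omega(\sqrt n)$ registers on a sample of size $n$ for which one suffices.

For every $\eta>0$, we give a Las Vegas algorithm that returns, in expected polynomial time, a consistent DRA with $O(\log^{1+\eta} n)\cdot\mathsf{reg}(S)$ registers. In expected quasi-polynomial time the factor becomes $O(\log n)$. Conversely, there is $c>0$ such that, unless P = NP, no polynomial-time algorithm achieves the factor $c\log n$, even when one register suffices. Finally, a single learner can offer our guarantee on every sample and also identify all regular data languages from characteristic samples of polynomial size.

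**2012 ACM Subject Classification** Theory of computation → Formal languages and automata theory; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Register automata, passive learning, register minimization, approximation algorithms

## 1 Introduction

Register automata, which go back to Kaminski and Francez [17], read words over an infinite alphabet and compare each input datum with a few data stored earlier. Their size has two components, states and registers. The second has no counterpart over finite alphabets, and it is the expensive one: over $m$ data values, an automaton with $k$ registers can have on the order of $m^k$ configurations per state.

**Register automata with last appearance record.** We use the deterministic register automata (DRA) of Benedikt, Ley and Puppis [6], whose memory is a list of distinct data ordered by last occurrence. For a regular data *language* the required memory is well understood. A canonical DRA minimizes states and registers together [6], and it can be computed from any DRA in polynomial time [5]. For languages given by nondeterministic automata, Clemente, Lasota and Piórkowski determined when the existence of a deterministic automaton with a given number of registers is decidable [11].

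**Passive learning and small hypotheses.** A passive learner receives only a finite *sample* $S$ of labelled words. Balachander, Filiot and Gentilini [4] extended the RPNI algorithm [19] to DRA. Their learner runs in polynomial time and returns the canonical DRA once $S$ contains a characteristic sample of polynomial size. At each new transition, it erases stored data for as long as the current automaton can still be completed into one consistent with $S$.

This erasure rule suggests a question about arbitrary samples. Let $\mathsf{reg}(S)$ be the least number of registers of a DRA consistent with $S$. It is exactly the lower bound that $S$ establishes on the memory of the unknown language, when nothing is assumed about its number of states. *How close to $\mathsf{reg}(S)$ can an efficient learner stay?*

For states, the analogous question has a classical negative answer. Finding a smallest consistent DFA is NP-hard [14], and so is finding one of size polynomial in the optimum [20]. Methods that look for small consistent automata therefore use SAT or SMT solvers [12, 21], or local search [16]. We know of no earlier approximation guarantee or inapproximability result for $\mathsf{reg}(S)$. The elementary upper bound is one register fewer than the number of sample words.

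**Contributions.** Registers turn out to be much easier to approximate than states. For samples of size $n$ we prove the following.

- The learner of [4] can use $\Omega(\sqrt n)$ registers when $\mathsf{reg}(S)=1$, however its choices are resolved (Proposition 2).
- Deciding $\mathsf{reg}(S)\le1$ is NP-complete. For some $c>0$, finding a consistent DRA with at most $c\log n$ registers when one suffices is impossible in polynomial time unless P = NP (Theorem 3).
- For every $d\geq1$, a Las Vegas algorithm achieves the factor $O(d\log^{1+1/d}n)$ in expected time $n^{O(d)}$. The factor $O(\log n)$ is achieved in expected time $n^{O(\log n)}$ (Theorem 8).
- The polynomial-time guarantee is compatible with identification in the limit from polynomial data (Theorem 9).

In quasi-polynomial time the best factor is thus $\Theta(\log n)$, unless NP has randomized quasi-polynomial algorithms. In polynomial time a gap of $\log^\eta n$ remains, for arbitrarily small $\eta>0$. The approximation concerns registers only, and the automata of Theorem 8 are trees with up to $n$ states.

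The problem combines two known ones. As in the construction of decision trees [2], later tests depend on earlier answers. As in machine minimization [10], a test occupies a resource during a time interval, and the peak usage is what counts. We are not aware of an algorithm for either problem that covers the combination. The difficulty is that an automaton does not know which word it is reading, so it cannot look up what an optimal automaton would store on that word.

Our automaton guesses the equalities it cannot see by a weighted majority vote [18]. It summarizes its guesses by splicing a few sample words, and it consults a fractional solution indexed by such splices. We round this solution with random thresholds, as in [1]. If the rounding fails, we extract a linear inequality that every consistent DRA satisfies and the fractional solution violates. This use of the ellipsoid method follows [9], and the splices are maintained as in the logarithmic method of Bentley and Saxe [7]. Section 3 gives the lower bounds, Section 4 the rounding, and Section 5 the inequality and the main theorems.

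## 2 Preliminaries

**Data words and samples.** Data words are finite words over an infinite set $\mathcal D$, whose equality can be tested in polynomial time. We write $u\simeq v$ if a permutation of $\mathcal D$ maps $u$ to $v$. A *sample* $S=(I^+,I^-)$ consists of finite sets of positive and negative words, and we always assume that $u\not\simeq v$ for all $u\in I^+$ and $v\in I^-$. We write $N$ for its number of words, $\ell$ for their maximal length, and $n=\sum_{w\in I^+\cup I^-}(|w|+1)$ for its size. A *conflict* is a pair $(u,v)\in I^+\times I^-$ with $|u|=|v|$. Logarithms are in base 2.

**Register automata.** A DRA $\mathcal A$ has finitely many states, among them an initial state and some final states. In a state $q$, its memory is a list of $\lambda(q)$ distinct data, and the initial memory is empty. On reading a datum, $\mathcal A$ finds out which entry of the list, if any, equals it. The state and this outcome determine at most one transition. The transition appends the datum, erases a specified set of entries that includes the matched old entry if there is one, and moves to its target state. A missing transition causes rejection.

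The *number of registers* of $\mathcal A$ is $\max_q\lambda(q)$. We call $\mathcal A$ *$S$-consistent* if it accepts all of $I^+$ and none of $I^-$. The least number of registers of an $S$-consistent DRA is $\mathsf{reg}(S)$.

**Pointer words and strategies.** A *pointer word* is a sequence $z_1\dots z_t$ of integers with $0\le z_s<s$. A data word is encoded by the pointer word whose $s$th entry is the position of the previous occurrence of its $s$th datum, or $0$ if there is none (compare [3]). For example, $abaab$ is encoded by $0\,0\,1\,3\,2$. Two data words are $\simeq$-equivalent exactly when their encodings coincide. *No nonzero entry occurs twice in an encoding*, although this may happen in other pointer words.

Let $W$ be the family of the $N$ encodings of the sample words, padded with zeros to length $\ell$. We identify a sample word with its member of $W$.

A *strategy* reads a pointer word $z$ while *holding* sets of positions $H_0=\emptyset,H_1,H_2,\dots$, where $H_t\subseteq H_{t-1}\cup\{t\}$. At time $t$ it *observes* $o_t=z_t$ if $z_t\in H_{t-1}$, and $o_t=0$ otherwise. The set $H_t$ is a function of $o_1\dots o_t$. A strategy *separates* $S$ if the two words of each conflict give different observation sequences. Padding does not affect this property. The *width* of a strategy is the largest size of a set $H_t$ in its runs on $W$.

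▶ **Lemma 1.**

1. *An $S$-consistent DRA with $k$ registers induces a strategy that separates $S$. On every pointer word $z$, this strategy satisfies $|H_t|\le k$ and $H_t\cap\{z_1,\dots,z_t\}=\emptyset$.*
2. *From the runs on $W$ of a strategy of width $k$ that separates $S$, one can build in polynomial time an $S$-consistent DRA with at most $k$ registers and $n$ states.*

**Proof.** (1) The strategy simulates the DRA, keeping positions in place of data. An observation $o_t\ne0$ is treated as a match with the entry whose rank is the rank of $o_t$ in $H_{t-1}$, and $o_t=0$ is treated as no match. After a missing transition the strategy holds nothing. A matched position is erased, and a dropped position never returns, which gives the disjointness property.

On a data word, an induction shows that the memory of the DRA lists the data at the positions in $H_t$, and that each of these positions is the last occurrence so far of its datum. The simulation therefore follows the actual run. Words of equal length with equal observations take the same transitions, so they cannot form a conflict.

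(2) The states are the observation sequences $o_1\dots o_t$ of prefixes of the unpadded sample words. In such a state, the memory lists the data at the positions in $H_t\setminus\{o_1,\dots,o_t\}$. An encoding never points twice to the same position, so removing the observed positions loses no later observation. Extending a sequence by one observation is thus a legal DRA transition, and different observations correspond to different outcomes. The final states are those reached by positive words. A negative word reaching one of them would form a conflict with equal observations. ◀

Thus $\mathsf{reg}(S)$ is the least width of a separating strategy. It is $0$ exactly when there is no conflict, and from now on we assume that there is one. It is also at most $N-1$, by the argument of Bondy [8]. Indeed, while two distinct members of $W$ give equal observations, we can choose one more position to hold forever and split their class.

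## 3 Warm Up: Greedy Erasure and Set Cover

We recall how the learner of [4] works. It starts from a single state without transitions, and repeatedly adds a transition for the least sample prefix that it cannot yet read, in length-lexicographic order. It first erases entries one at a time, whenever the automaton remains *completable* into an $S$-consistent DRA. It then reuses an existing state as the target if this preserves completability, and otherwise creates a new state.

By [4, Proposition 6], completability fails in exactly two cases. Either a negative word is accepted, or there are $w_1w_2\in I^+$ and $z_1z_2\in I^-$ such that $w_1$ and $z_1$ reach the same state, with memories $\sigma$ and $\sigma'$ satisfying $\sigma w_2\simeq\sigma'z_2$. This criterion ignores how many registers the completion will need.

▶ **Proposition 2.** *For each $m\geq1$ there is a sample with $N=m+1$, $n=O(m^2)$ and $\mathsf{reg}(S)=1$ on which every execution of the learner of [4] returns a DRA with at least $m$ registers.*

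**Proof.** All words have length $3m+1$. The only negative word $v$ has pairwise distinct data. For $1\le j\le m$, the positive word $u^j$ has exactly two nonzero pointers: position $2j$ points to $2j-1$, and position $3m+1$ points to $2m+j$. Holding each odd position below $2m$ for one step separates the sample, so $\mathsf{reg}(S)=1$.

We show by induction that after $t\le2m$ iterations the learner has built a path with $t$ transitions, no registers and no final states. Let $t<2m$. Erasing the next datum and moving to a new state preserves completability. Indeed, prefixes that reach the same state have the same length, at most $2m$, and the remaining suffix of $u^j$ contains a repetition while that of $v$ does not. So the learner erases the datum. Reusing a state would create a cycle without registers, on which $u^1$ and $v$ end in the same state. So the learner creates a new state.

The strategy of the final automaton therefore holds nothing up to time $2m$. On every sample word it observes only zeros up to time $3m$, so it has the same set $H_{3m}$ on all of them. To separate $u^j$ from $v$, this set must contain $2m+j$. This holds for each $j$. ◀

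No efficient learner can avoid a logarithmic loss. We use the theorem of Dinur and Steurer [13, Corollary 1.5] that, for every $\alpha>0$, approximating Set Cover on instances of size $s$ within $(1-\alpha)\ln s$ is NP-hard.

▶ **Theorem 3.** *Deciding whether $\mathsf{reg}(S)\le1$ is NP-complete. Moreover, there is $c>0$ such that, unless P = NP, no polynomial-time algorithm returns an $S$-consistent DRA with at most $c\log n$ registers on all samples with $\mathsf{reg}(S)=1$. Both statements hold for samples with a single negative word.*

**Proof.** Membership in NP follows from Lemma 1. Let $F_1,\dots,F_b$ be sets with nonempty union $U$, let $\mathsf{opt}$ be the least number of them that cover $U$, and let $1\le h\le b$. We define a sample $S_h$ of words of length $2bh$, divided into rounds $r=0,\dots,h-1$. The negative word has only zero pointers. There is one positive word for each $e\in U$. In it, position $2br+b+j$ points to $2br+j$ whenever $e\in F_j$, and all other pointers are zero.

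Split an optimal cover into $h$ groups of at most $\lceil\mathsf{opt}/h\rceil$ sets. During round $r$, hold the positions $2br+j$ for which $F_j$ is in the $r$th group. This separates $S_h$.

Conversely, take a separating strategy of width $k$ and run it on the negative word. Select $F_j$ whenever $2br+j\in H_{2br+b}$ for some $r$. At most $kh$ sets are selected. On the word of $e$, the run agrees with the negative run until the first nonzero observation, which must exist. The position $2br+j$ observed at that moment belongs to $H_{2br+b}$, and $e\in F_j$. So the selected sets cover $U$.

Hence $\mathsf{reg}(S_h)=\lceil\mathsf{opt}/h\rceil$, which gives NP-hardness. Now suppose an algorithm as in the statement exists. Run it, with a time limit, on every $S_h$, and keep the smallest cover obtained. For $h=\mathsf{opt}$ the cover has at most $c\log n\cdot\mathsf{opt}$ sets. Since $n$ is polynomial in the size $s$ of the instance, this is at most $\frac12\ln s\cdot\mathsf{opt}$ for a small enough $c$. ◀

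The same reduction applies to Las Vegas algorithms. Achieving $c\log n$ in expected polynomial or quasi-polynomial time would give bounded-error algorithms for NP with the same kind of running time.

## 4 Strategies from Fractional Plans

A strategy can be described by variables saying that position $i$ is held after reading the pointer word $g$. We keep these variables for a small family of words $g$ and allow fractional values. This section turns such a fractional *plan* into a random strategy.

The strategy maintains a *record* $z$, which is its guess of the pointer word being read. It also gives each $w\in W$ a *charge*, which measures how much fractional memory has been spent on positions that would tell $w$ from $z$. Time is divided into *epochs*. For the completed epochs, the record is summarized by a few sample words of low charge. For the current epoch, it is summarized by a weighted average of all sample words.

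**Parameters and blocks.** Put
$$\Lambda=\lceil\log(4N\ell)\rceil,\qquad R=12\Lambda,\qquad \delta=\frac1{16R}.$$
A *$(d,\mu)$-scheme* gives, for each $e<R$, a partition $\Pi_e$ of $\{1,\dots,e\}$ into at most $d$ intervals, called *blocks*. We require that each integer belongs to at most $\mu$ distinct blocks of $\bigcup_e\Pi_e$.

▶ **Lemma 4.** *There is an $(R,1)$-scheme, and for each $d\ge1$ there is a $(d,d\lceil R^{1/d}\rceil)$-scheme.*

**Proof.** For the first, use singletons. For the second, let $B=\lceil R^{1/d}\rceil$, and let $\Pi_e$ consist of the nonempty intervals
$$\big(B^{j+1}\lfloor e/B^{j+1}\rfloor,\ B^j\lfloor e/B^j\rfloor\big],\qquad 0\le j<d.$$
For a fixed $j$, all such blocks that contain a given integer have the same left end, and there are fewer than $B$ choices for the right end. ◀

We fix a $(d,\mu)$-scheme and put
$$\varepsilon=\frac1{200\mu},\qquad \beta=\frac{100\Lambda}{\varepsilon}.$$
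We have not optimized the constants.

**Splices and plans.** A *splice* is a pointer word of length $t\le\ell$ obtained by cutting $\{1,\dots,t\}$ into at most $d+1$ intervals and copying, on each interval, the corresponding entries of some member of $W$. There are at most $(N(\ell+1))^{d+1}=n^{O(d)}$ splices. For $k\ge1$, a *$k$-plan* is a vector $x$ with a coordinate $x(g,i)$ for each splice $g$ and each $1\le i\le|g|$, such that
$$x(g,i)\ge0\quad\text{and}\quad\sum_i x(g,i)\le2k\qquad\text{for all }g.\tag{1}$$

**Algorithm description.** Algorithm 1 is deterministic. Given a plan, it reads a record $z$ and computes the fraction $y_t(i)$ of position $i$ to be held at time $t$, with the convention $y_t(0)=0$. The $e$th epoch is the time interval $(t_{e-1},t_e]$, and we identify a block of epochs with the union of their intervals. We write $w(s,t]$ for $w_{s+1}\dots w_t$. The charge of $w$ over a time interval $I$ is $\gamma_I(w)=\sum_{t\in I}\gamma_t(w)$, and its total charge is $\gamma(w)=\gamma_{[1,\ell]}(w)$.

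**Algorithm 1** Fractional memory along a record $z$, for a plan $x$.

1. Set the weight of each $w\in W$ to $1$. Set $e\leftarrow0$ and $t_0\leftarrow0$, and let $g_0$ be the empty word.
2. For $t=1,\dots,\ell$:
   - **(a) Predict.** Let $p_t$ be the position $i\ge1$ such that the words with $w_t=i$ carry more than half of the total weight, or $0$ if there is none. Then read $z_t$.
   - **(b) Charge.** For each $w\in W$, set $\gamma_t(w)=y_{t-1}(w_t)+y_{t-1}(z_t)$ if $w_t\ne z_t$, and $\gamma_t(w)=0$ otherwise.
   - **(c) Correct.** If $z_t\neq p_t$, there is a *mistake*. If $z_t\ne0$, set to zero the weights of the words with $w_t\ne z_t$. If $z_t=0$, set to zero those of the words with $w_t=p_t$. In both cases close the epoch.
   - **(d) Penalize.** If there is no mistake and the words with $\gamma_{(t_e,t]}(w)\ge\delta$ carry more than a quarter of the total weight, halve their weights and close the epoch.
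   - **(e) Summarize.** If the epoch was closed, set $e\leftarrow e+1$ and $t_e\leftarrow t$. If moreover $e<R$, then for each block $I\in\Pi_e$ let $c_I$ be the first word of $W$ minimizing $\gamma_I$, and let $g_e$ be the word of length $t_e$ that agrees with $c_I$ on each $I\in\Pi_e$.
   - **(f) Hold.** If $e\ge R$, set $y_t=0$. Otherwise let $\nu_e$ be the current weights, normalized to sum to $1$, and for $1\le i\le t$ put
   $$m_t(i)=\sum_{w\in W}\nu_e(w)\,x\big(g_e\cdot w(t_e,t],\,i\big).$$
   Set $y_t(t)=m_t(t)$, and $y_t(i)=\min(y_{t-1}(i),m_t(i))$ for $1\le i<t$. Finally set $y_t(z_t)=0$.

The words $g_e\cdot w(t_e,t]$ are splices. Each $y_t(i)$ is nonincreasing in $t\geq i$, and $\sum_i y_t(i)\le2k$. Weights change only when an epoch closes.

**The rounded strategy.** Draw independent thresholds $\theta_1,\dots,\theta_\ell$ uniformly from $[0,1)$. The strategy $\sigma_{x,\theta}$ runs Algorithm 1 and holds
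$$H_t=\{i\le t:\ \theta_i<\beta\,y_t(i)\}.$$
It builds the record from its observations, keeping the prediction unless an observation contradicts it:
$$z_t=\begin{cases}o_t&\text{if }o_t\ne0\text{ or }p_t\in H_{t-1},\\ p_t&\text{otherwise.}\end{cases}$$
For fixed $\theta$ this is a strategy, since the record depends only on the observations and $H_t\subseteq H_{t-1}\cup\{t\}$. If all weights vanish, it holds nothing from then on. The next lemma shows that this does not happen on $W$.

Once $R$ epochs have closed, nothing is held and no further mistake occurs. Hence every run has at most $R$ mistakes.

▶ **Lemma 5.** *The following invariants hold in the run of $\sigma_{x,\theta}$ on a word $u\in W$.*

- *Inv1: If $z_t\ne u_t$, then $u_t\ne p_t$, $z_t\in\{0,p_t\}$, and neither $u_t$ nor $z_t$ belongs to $H_{t-1}$.*
- *Inv2: The weight of $u$ is at least $2^{-\gamma(u)/\delta}$.*
- *Inv3: After $e$ epochs have closed, the total weight is at most $N(7/8)^e$.*

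*Consequently, if $\gamma(u)\le\varepsilon$, fewer than $R$ epochs close.*

**Proof.** If $u_t=p_t$, then $z_t=u_t$, whether or not $p_t$ is held. If $o_t\ne0$, then again $z_t=u_t$. In the remaining case $u_t$ is not held, and $z_t$ is either $0$ or the unheld value $p_t$. This proves Inv1.

At a mistake with $z_t\ne0$ we have $z_t=o_t=u_t$. At a mistake with $z_t=0$, the position $p_t$ is held but not observed, so $u_t\ne p_t$. The weight of $u$ is therefore never set to zero. Each halving of it closes an epoch in which $u$ was charged at least $\delta$. This proves Inv2.

By the choice of $p_t$, step (c) removes at least half of the total weight. Step (d) removes at least an eighth. This proves Inv3.

If $\gamma(u)\le\varepsilon\le\delta\Lambda$, then Inv2 and Inv3 give $e\log(8/7)\le\log N+\Lambda\le2\Lambda$. Since $\log(8/7)>1/6$, we get $e<R$. ◀

The fractions $y_t$ depend on the thresholds, so they cannot be treated as fixed. However, the record depends on a threshold only through a comparison at which the prediction is wrong. This is enough to control the rounding.

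▶ **Lemma 6.** *Let $x$ be a $k$-plan. With probability at least $1/2$, the strategy $\sigma_{x,\theta}$ has width at most $4\beta k$ and, for every $u\in W$, its run on $u$ satisfies $\gamma(u)\le\varepsilon$.*

**Proof.** Fix $u$. Whenever $u_t\ne p_t$, say that the nonzero values among $u_t$ and $p_t$ are *examined* at time $t$. Reveal $\theta_i$ when $i$ is first examined. If $u_t=p_t$, then $z_t=p_t$, and otherwise $z_t$ is determined by $y_{t-1}$ and the thresholds of the examined positions. So the revealed thresholds determine the execution of Algorithm 1 so far. Conditionally on them, the other thresholds are still independent and uniform.

If $i$ is first examined at time $t$, put $q_i=\min(1,\beta y_{t-1}(i))$. This is the conditional probability that $i\in H_{t-1}$. Let $X$ be the sum of the $q_i$ over all examined positions. Let $Y$ be the number of positions that are held at their first examination. Examining a held position causes a mistake, and at most two positions are examined at a time, so $Y\le2R$.

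*Charges.* A first examination multiplies $\exp(X/2)\,2^{-Y}$ by a factor whose conditional expectation is $\exp(q_i/2)(1-q_i/2)\le1$. The final value therefore has expectation at most $1$. By Markov's inequality, with probability at least $1-1/(4N)$,
$$X\le2\,(Y\ln2+\ln(4N))\le2\,(2R+\Lambda)=50\Lambda.$$

Consider a nonzero term $y_{t-1}(i)$ in $\gamma_t(u)$. By Inv1, the position $i$ is examined at time $t$ and is not held. Hence $\beta y_{t-1}(i)<1$, and since $y$ is nonincreasing, $\beta y_{t-1}(i)\le q_i$. A position contributes at most once as $u_t$, because $u$ is an encoding. It contributes at most once as $z_t$, because its fraction is zero afterwards. Therefore $\beta\gamma(u)\le2X\le100\Lambda$, that is, $\gamma(u)\le\varepsilon$.

*Width.* Fix $t$ and condition on the thresholds revealed up to time $t$. An examined position in $H_t$ was held at its first examination, so there are at most $2R$ of them. The number $Z$ of unexamined positions in $H_t$ is a sum of independent Bernoulli variables, with mean at most $2\beta k$. Thus $\mathbb E[2^Z]\le\exp(2\beta k)\le2^{3\beta k}$, and
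$$\Pr[Z>3\beta k+\Lambda]\le2^{-\Lambda}\le\frac1{4N\ell}.$$
Outside this event, $|H_t|\le3\beta k+25\Lambda\le4\beta k$.

A union bound over $u$ and $t$ gives a total failure probability of at most $1/4+1/4$. ◀

## 5 Approximating the Number of Registers of a Sample

Lemma 6 holds for every plan, including plans whose rounding separates nothing. We now show that a failure to separate tells us how to improve the plan.

For an $S$-consistent DRA $\mathcal A$, define $x^{\mathcal A}(g,i)=1$ if the strategy induced by $\mathcal A$ holds $i$ after reading the splice $g$, and $x^{\mathcal A}(g,i)=0$ otherwise.

▶ **Lemma 7.** *Let $x$ be a plan. Suppose that the two words of a conflict $(u,v)$ give the same observations under $\sigma_{x,\theta}$, and that $\gamma(u),\gamma(v)\le\varepsilon$ in their common run. From this run one can compute in polynomial time a linear form $f$ with nonnegative rational coefficients such that*
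$$f(x)<\tfrac12\le f(x^{\mathcal A})\qquad\text{for every }S\text{-consistent DRA }\mathcal A.$$

**Proof.** The runs on $u$ and $v$ have the same record $z$ and the same execution of Algorithm 1. By Lemma 5, the number $e^*$ of closed epochs is less than $R$. Put $t_{e^*+1}=\ell+1$, and for $0\le e\le e^*$ let
$$J_e=\{t:\ t_e<t<t_{e+1}\},\qquad C_e=\{w\in W:\ \gamma_{J_e}(w)<\delta\}.$$
We have $\nu_e(C_e)\ge3/4$. This is clear if $J_e$ is empty, and otherwise it holds because no epoch closed at the last time in $J_e$. Let $\mathcal B$ be the set of blocks of $\Pi_1,\dots,\Pi_{e^*}$.

*The form.* Freeze the record, the epochs, the weights and the words $c_I$. For a vector $\xi$ indexed like a plan, let $m^\xi_t(i)$ be the expression for $m_t(i)$ with $\xi$ in place of $x$. Set $y_t^\xi(i)=0$ if $i\in\{0,z_1,\dots,z_t\}$. Otherwise set $y^\xi_t(i)=m^\xi_s(i)$, where $s\in[i,t]$ is the first time at which the frozen value $m_s(i)$ is minimal. Define $\gamma^\xi$ from $y^\xi$ as in step (b).

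All these quantities are linear in $\xi$, with nonnegative coefficients, and at $\xi=x$ they take their original values. Put
$$f(\xi)=\gamma^\xi(u)+\gamma^\xi(v)+\sum_{I\in\mathcal B}\gamma^\xi_I(c_I)+4\sum_{e=0}^{e^*}\sum_{w\in C_e}\nu_e(w)\,\gamma^\xi_{J_e}(w).$$

*The value at $x$.* By the choice of $c_I$, we have $\gamma_I(c_I)\le\gamma_I(u)$. Each time belongs to at most $\mu$ blocks, so the sum over $\mathcal B$ is at most $\mu\gamma(u)$. Hence
$$f(x)\le(2+\mu)\varepsilon+4R\delta\le\tfrac3{200}+\tfrac14<\tfrac12 .$$

*The value at $\xi=x^{\mathcal A}$.* Run the strategy of $\mathcal A$ on the record $z$, and let $K_0,K_1,\dots$ be the sets it holds. Say that a pointer word $g$ is *exposed at time $t$* if $g_t\ne z_t$ and $\{g_t,z_t\}\cap K_{t-1}\ne\emptyset$. An induction on $s$ gives:

> (∗) If $g$ is not exposed at any time up to $s$, then the strategy of $\mathcal A$ makes the same observations on $g$ and $z$ up to time $s$. In particular it holds $K_s$ after reading $g_1\dots g_s$.

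Call a time $t$ *critical* if one of the following holds:

1. $u$ or $v$ is exposed at $t$;
2. for some $I\in\mathcal B$ containing $t$, the word $c_I$ is exposed at $t$;
3. $t\in J_e$ for some $e$, and the words of $C_e$ that are exposed at some time in $(t_e,t]$ have $\nu_e$-weight at least $1/4$.

The strategy of $\mathcal A$ separates $u$ from $v$, so by (∗) a critical time exists. Let $\tau$ be the first one.

▷ **Claim.** If $w\in W$ is exposed at a time $t\le\tau$, then $\gamma_t^\xi(w)\ge1/2$.

*Proof of the claim.* We first show that $m^\xi_s(i)\ge1/2$ whenever $1\le s<\tau$ and $i\in K_s$. Let $t_e\le s<t_{e+1}$. No time up to $s$ is critical. By condition 2, the word $g_e$ is not exposed at any time. By condition 3 and $\nu_e(C_e)\ge3/4$, the words $w'$ that are not exposed during $(t_e,s]$ have $\nu_e$-weight at least $1/2$. For each of them, (∗) applies to the splice $g_e\cdot w'(t_e,s]$, so the coordinate of $\xi$ at this splice and position $i$ is $1$. Thus $m^\xi_s(i)\ge1/2$.

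Now choose $i\in\{w_t,z_t\}\cap K_{t-1}$. Then $i\in K_s$ for every $s\in[i,t-1]$. By Lemma 1, $i\notin\{z_1,\dots,z_{t-1}\}$. So $y^\xi_{t-1}(i)$ is one of the values $m^\xi_s(i)$ just bounded, and it is a term of $\gamma^\xi_t(w)$. ◁

If $\tau$ is critical by condition 1 or 2, the claim shows that the corresponding term of $f(\xi)$ is at least $1/2$. If it is critical by condition 3, the last term of $f(\xi)$ is at least $4\cdot\frac14\cdot\frac12=\frac12$. All terms are nonnegative, so $f(\xi)\ge1/2$. ◀

**Searching for a plan.** We use the central-cut ellipsoid method [15, Theorem 3.2.1] in the following form. It is given a dimension $M$, a volume bound $V$, and a procedure which, on a rational point, either stops the computation or returns a rational linear inequality that the point violates. If the method is never stopped, it ends by certifying that the points of $[0,2]^M$ satisfying all returned inequalities have volume less than $V$. Apart from the work of the procedure, its running time is polynomial in $M$, $\log(1/V)$ and the bit size of the inequalities.

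**Algorithm 2** Learning a DRA with few registers.

For $k=1,2,\dots$, run the ellipsoid method on the space of plans, whose dimension we call $M$, with $V=\ell^{-M}$. On a point $x$, proceed as follows.

1. If $x$ violates an inequality of (1), return that inequality.
2. Draw $\theta$ and run $\sigma_{x,\theta}$ on all of $W$. Repeat until the conclusion of Lemma 6 holds.
3. If $\sigma_{x,\theta}$ separates $S$, stop and output the DRA given by Lemma 1.
4. Otherwise choose an unseparated conflict, and return the inequality $f\ge1/2$ of Lemma 7.

▶ **Theorem 8.** *There are Las Vegas algorithms that, on a sample $S$ of size $n$, return an $S$-consistent DRA with at most $n$ states and at most $\rho\cdot\mathsf{reg}(S)$ registers, where:*

1. *$\rho=O(d\log^{1+1/d}n)$ in expected time $n^{O(d)}$, for any given integer $d\ge1$;*
2. *$\rho=O(\log n)$ in expected time $n^{O(\log n)}$.*

*The hidden constants are absolute.*

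**Proof.** An automaton output in round $k$ of Algorithm 2 is $S$-consistent and has at most $4\beta k$ registers. We show that the algorithm stops in round $k=\mathsf{reg}(S)$ at the latest.

Let $\mathcal A$ be an $S$-consistent DRA with $k$ registers, and consider the cube $x^{\mathcal A}+[0,1/\ell]^M\subseteq[0,2]^M$. Its points satisfy (1), since their sums are at most $k+1\le2k$. They also satisfy every inequality from Lemma 7, since $x^{\mathcal A}$ does and the coefficients are nonnegative. The cube has volume $V$, so the ellipsoid method cannot end with its certificate in this round. It must be stopped in step 3.

The output therefore has at most $4\beta\cdot\mathsf{reg}(S)$ registers, and $4\beta=O(\mu\log n)$.

For the running time, $M=n^{O(d)}$ and there are at most $N$ rounds. Every nonzero weight is a power of two between $2^{-R}$ and $1$, so the coefficients of $f$ have bit size polynomial in $n$. By Lemma 6, step 2 needs at most two draws in expectation. The thresholds are only compared with rational numbers, so their bits can be generated on demand in expected polynomial time. The total expected time is $n^{O(d)}$.

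Since $R=O(\log n)$, the two schemes of Lemma 4 give the two statements. ◀

Taking $d=\lceil1/\eta\rceil$ gives the factor $O(\log^{1+\eta}n)$ in expected polynomial time. Taking $d$ of order $\log\log n$ gives $O(\log n\log\log n)$ in expected time $n^{O(\log\log n)}$.

**Identification in the limit.** The automata of Theorem 8 are trees, so by themselves they do not identify infinite behaviours. This can be repaired without weakening the bound on registers. For a language $L$ recognized by a DRA, let $\mathcal A_L$ be its canonical DRA [6].

▶ **Theorem 9.** *For every $\eta>0$ there is a Las Vegas learner, running in expected polynomial time, with the following properties.*

1. *On every sample $S$, it returns an $S$-consistent DRA with $O(\log^{1+\eta}n)\cdot\mathsf{reg}(S)$ registers.*
2. *For every regular data language $L$, there is a sample $S_L$ of size polynomial in that of $\mathcal A_L$ such that, on every sample containing $S_L$ and labelled according to $L$, it always returns a DRA isomorphic to $\mathcal A_L$.*

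**Proof.** Run both the learner of [4] and Algorithm 2. Return the result of the former, unless the latter uses strictly fewer registers. The first property follows from Theorem 8, since the learner of [4] returns an $S$-consistent DRA in polynomial time [4, Theorem 11].

Let $S_L$ be a characteristic sample of polynomial size, as constructed in [4, Section 5]. On every correctly labelled $S$ containing it, the learner of [4] returns $\mathcal A_L$ up to isomorphism [4, Theorem 16]. It remains to show that no $S$-consistent DRA has fewer registers than $\mathcal A_L$.

Suppose $\mathcal A_L$ has $k\ge1$ registers. Some transition enters a state with $k$ registers. By [4, Definition 15], there is then a word $w$ containing $k$ distinct data $a$ with the following property. For each of them, $S_L$ contains two words $ws$ and $ws'$ with opposite labels, where $s'$ is obtained from $s$ by replacing $a$ with a datum $b$ that does not occur in $ws$.

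An $S$-consistent DRA reads $w$, since it accepts one of these two words. If it did not store $a$ after $w$, then exchanging $a$ and $b$ would fix its configuration and map $s$ to $s'$. It would then give both words the same verdict. So it stores all $k$ data. ◀

## 6 Future work

The main remaining question is whether the factor $O(\log n)$ can be reached in polynomial time. Our loss comes from the parameter $\mu$: to keep the number of splices polynomial, the same part of the record must be summarized several times, and each summary is charged separately. We also do not know how to derandomize Algorithm 2 in polynomial time.

A second direction is ordered data. The proof of Lemma 6 uses the fact that an encoding points to each position at most once. With order tests, one stored value can take part in many informative comparisons, and this step no longer applies.

Finally, the canonical DRA of a language minimizes states and registers together. It would be useful to know how many extra states a sample can force on an automaton whose number of registers is close to $\mathsf{reg}(S)$.
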